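# On the sufficiency of unidirectional incentive compatibility in auctions with nonincreasing absolute risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider auctions whose bidders have independent types and are either risk neutral or risk averse with nonincreasing absolute risk aversion. We show that ruling out overbidding does not raise the optimal revenue. This holds for arbitrary type distributions, bidder-specific utility functions, public budgets, and every downward-closed constraint on the set of winners. It holds for all constraints on that set when payments are bounded or types are finite. With finitely many types and no budgets, every auction that is optimal under the downward incentive constraints also satisfies the upward ones. Examples show that neither independence nor the condition on absolute risk aversion can be dropped.

**Keywords:** optimal auction, risk aversion, incentive constraint, resampling, duality

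**JEL Classification:** C72; D44; D81; D82

## 1 Introduction

This paper asks whether a seller who faces several risk-averse bidders gains when they are unable to overbid. The main result is that she does not, provided that types are independent and absolute risk aversion is nonincreasing. Take any individually rational mechanism with bounded payments that deters underbidding. We construct one that also deters overbidding, has the same distribution of winners, and collects at least as much from each bidder in expectation. The type distributions and the constraint on the set of winners are arbitrary. When that constraint is downward closed, as in the sale of one object, the two optimal revenues coincide without any bound on payments.

Under risk aversion, revenue is no longer determined by the allocation rule, so ironing virtual valuations or sorting winning probabilities does not settle the question. Our technical contribution is to link the auction to a screening problem with a convex production cost. We improve the mechanism for one bidder at a time, using only changes that the other bidders cannot detect. The shadow prices of this restriction are subgradients of a convex cost that is common to all of the bidder's types. Revenue net of that cost increases with the type, and this rules out profitable overbidding.

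Moore (1984) proved that downward constraints suffice for one risk-averse bidder with finitely many types, and left the case of several bidders open. Yoon (2026) obtained the result for several risk-neutral bidders with finite type spaces and one object. Independently, Berzack, Oshman and Talgam-Cohen (2026) obtained it for risk-neutral bidders with continuous distributions and identical units. They also cover other bidder constraints and seller objectives, which we do not consider. To our knowledge, the question has remained open for several risk-averse bidders. Theorem 1 answers it under nonincreasing absolute risk aversion and contains Yoon's theorem as a special case.

The closest work in method is Matthews and Moore (1987). Their model of quality and warranties amounts to a single risk-averse bidder with an exogenous cost of the winning probability. The induction in Proposition 2 adapts two of their ideas: the payoff curves of two contracts cross at most twice, and profit increases with the type. Celik (2006), Yang (2022), and Krähmer and Strausz (2025) give other sufficiency results for a single agent. Resampling reports while preserving their distribution is due to Hartline and Lucier (2010), and is also used by Berzack et al. Alaei et al. (2013) study single-bidder problems under a related majorization constraint. Kolesnikov et al. (2022) price feasibility by convex costs for risk-neutral bidders.

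Section 2 sets out the model and reduces lotteries to simple contracts. Section 3 analyzes a finite program for one bidder and then proves the theorem. Section 4 gives the two counterexamples. The supporting lemmas are in the appendices.

## 2 The auction problems

There are $n$ bidders. Bidder $i$'s type has an arbitrary distribution $F_i$ with support $\Theta_i\subseteq\mathbb R_+$, and types are independent. An allocation is a vector $a$ in a given nonempty set $\mathcal A\subseteq\{0,1\}^n$, where $a_i=1$ means that bidder $i$ wins. The set $\mathcal A$ is *downward closed* if removing winners preserves feasibility. The sale of one object corresponds to $\mathcal A=\{a:\sum_i a_i\le1\}$.

Bidder $i$'s payment lies in an interval $X_i$ that has $0$ in its interior. Thus $X_i=\mathbb R$ is the unrestricted case, and $X_i=(-\infty,B_i]$ represents a public budget $B_i>0$. A bidder of type $\theta$ who pays $x$ has utility $u_i(\theta,x)$ if he wins and $w_i(x)$ if he loses, with $w_i(0)=0$. Here $\theta$ ranges over an interval containing $\Theta_i$, and both functions are continuously differentiable. Omitting the bidder index, we assume:

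- **(U1)** $u(\theta,\cdot)$ and $w$ are concave, $u_x<0$, $w'<0$, $u_\theta>0$, and $u(\theta,x)\ge w(x)$.
- **(U2)** If $\theta<\theta'$, then $u(\theta',\cdot)$ is a convex transformation of $u(\theta,\cdot)$.
- **(U3)** If $x<x'$, then $u_\theta(\theta,x')/u_\theta(\theta,x)$ is at least $1$ and is nonincreasing in $\theta$.
- **(U4)** If $u(\theta,b)<w(c)$, then $|u_x(\theta,b)|\ge|w'(c)|$.

The leading case is
$$u(\theta,x)=v(\theta-x),\qquad w(x)=v(-x),\tag{1}$$
where $v(0)=0$, $v'>0$, and the absolute risk aversion $-v''/v'$ is nonnegative and nonincreasing. Conditions (U1) and (U4) follow from monotonicity and concavity. Conditions (U2) and (U3) hold because, for $d>0$, the ratio $v'(z+d)/v'(z)$ is at most $1$ and nondecreasing in $z$. Risk neutrality is the case $v(z)=z$.

The same verification applies if $x$ is replaced on the right sides of (1) by a smooth convex cost of funds $\psi(x)$ with $\psi(0)=0$ and $\psi'>0$.

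### 2.1 Mechanisms

A mechanism measurably assigns to each profile of reports a lottery over $\mathcal A\times\prod_iX_i$. Suppose that the other bidders are truthful. Let $U_i(\theta';\theta)$ be the expected utility of type $\theta$ from reporting $\theta'$, and let $P_i(\theta')$ be the expected payment. We consider mechanisms for which these expectations are finite and each $P_i$ is $F_i$-integrable. A mechanism is *bounded* if each bidder's payments lie in a compact subset of $X_i$, which may depend on the mechanism.

A mechanism is *unidirectionally incentive compatible* (UIC) if, for every $i$,
$$U_i(\theta;\theta)\ge U_i(\theta';\theta)\qquad\text{for all }\theta,\theta'\in\Theta_i\text{ with }\theta'\le\theta.$$
It is *incentive compatible* (IC) if the inequality holds for all pairs of types. It is *individually rational* (IR) if $U_i(\theta;\theta)\ge0$ for all $i$ and $\theta\in\Theta_i$.

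### 2.2 Contracts and unidirectional incentive compatibility

Fix a bidder. A *contract* $y=(q,b,c)$ specifies a winning probability $q$, a payment $b$ upon winning, and a payment $c$ upon losing. Its payoff and revenue are
$$V(y,\theta)=q\,u(\theta,b)+(1-q)\,w(c),\qquad R(y)=qb+(1-q)c.$$
A *menu* assigns a contract to each type. The terms UIC, IC and IR apply to menus in the same way as to mechanisms.

Consider a type $\theta$ and a lottery over the bidder's outcome $(a,x)$. The *equivalent contract* is defined by
$$q=\Pr(a=1),\qquad u(\theta,b)=E[u(\theta,x)\mid a=1],\qquad w(c)=E[w(x)\mid a=0],$$
with $b=0$ if $q=0$ and $c=0$ if $q=1$. The following use of certainty equivalents is familiar from Matthews (1983) and Maskin and Riley (1984).

**Proposition 1.** *Type $\theta$ is indifferent between the lottery and its equivalent contract, and every higher type weakly prefers the lottery. Moreover, $b\ge E[x\mid a=1]$ if $q>0$, and $c\ge E[x\mid a=0]$ if $q<1$.*

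*Proof.* Indifference holds by definition. For $\theta'>\theta$, write $u(\theta',\cdot)=\varphi(u(\theta,\cdot))$ with $\varphi$ convex. If $q>0$, Jensen's inequality gives
$$E[u(\theta',x)\mid a=1]\ge\varphi(u(\theta,b))=u(\theta',b).$$
The utility from losing does not depend on the type, so the second claim follows. The last claim is Jensen's inequality for the concave, strictly decreasing functions $u(\theta,\cdot)$ and $w$. *Q.E.D.*

The *reduced menu* of a bidder in a mechanism assigns to each type the equivalent contract of the lottery he obtains by reporting truthfully. By Proposition 1, the reduced menus of a UIC and IR mechanism are UIC and IR, and they yield at least as much revenue from every type.

### 2.3 Revenue maximization

The seller is risk neutral. Her two problems are
$$\sup\ \sum_{i=1}^n\int P_i\,dF_i\quad\text{over UIC and IR mechanisms},\tag*{[S1]}$$
$$\sup\ \sum_{i=1}^n\int P_i\,dF_i\quad\text{over IC and IR mechanisms}.\tag*{[S2]}$$
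Since IC implies UIC, the value of [S1] is at least that of [S2]. The next section concerns the reverse inequality.

## 3 Sufficiency of the downward constraints

We begin with one bidder whose types are $\theta_1<\dots<\theta_K$, with probabilities $p_r>0$. Restrict his payments to a compact interval $X=[\underline x,\bar x]\subseteq X_i$ with $\underline x<0<\bar x$. Given winning probabilities $q^0\in[0,1]^K$, let
$$Q=\Big\{Tq^0:\ T\text{ is a stochastic matrix and }\sum_rp_rT_{rs}=p_s\text{ for all }s\Big\}.$$
The matrix $T$ replaces report $r$ by report $s$ with probability $T_{rs}$, and leaves the distribution of reports unchanged. The set $Q$ is compact and convex. It contains $q^0$ and the constant vector with entries $\sum_rp_rq_r^0$.

For a menu $y_r=(q_r,b_r,c_r)$, $r=1,\dots,K$, write
$$\Delta_{rs}=V(y_r,\theta_r)-V(y_s,\theta_r)$$
for the loss to type $r$ from reporting $s$. For $\varepsilon\ge0$, consider the program
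$$\max\ \sum_rp_r\big(R(y_r)-\varepsilon q_r^2\big)\tag*{$[B_\varepsilon]$}$$
subject to $q\in Q$, $b_r,c_r\in X$, $V(y_1,\theta_1)\ge0$, and $\Delta_{rs}\ge0$ for all $s<r$.

Every feasible menu is IR, since $V(y_r,\theta_r)\ge V(y_1,\theta_r)\ge V(y_1,\theta_1)$. The feasible set is compact and contains the constant menu with zero payments, so a solution exists. The quadratic term serves only to break ties.

**Proposition 2.** *Let $y$ solve $[B_\varepsilon]$. Suppose either that $\varepsilon>0$, or that $\varepsilon=0$ and $R(y_r)<\bar x$ for all $r$. Then $y$ is IC. In the second case, we also have $V(y_1,\theta_1)=0$ and $\Delta_{r,r-1}=0$ for all $r\ge2$.*

*Proof.* Lemma 1 in Appendix A provides multipliers $\alpha_s\ge0$ and $\beta_{rs}\ge0$, $r>s$, with the following properties. Put $\kappa_s=\alpha_s-\sum_{r>s}\beta_{rs}$ and
$$h_s(x)=x+\kappa_su(\theta_s,x)-\sum_{r>s}\beta_{rs}\big[u(\theta_r,x)-u(\theta_s,x)\big],\qquad g_s(x)=x+\kappa_sw(x).\tag{2}$$
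After we reset any payments that are made with probability zero:

- **(M1)** $\beta_{rs}\Delta_{rs}=0$. If $s>1$ and $\alpha_s>0$, then $\Delta_{st}=0$ for some $t<s$. If $\alpha_1>0$, then $V(y_1,\theta_1)=0$.
- **(M2)** $b_s$ maximizes $h_s$ on $X$, and $c_s$ maximizes $g_s$ on $X$.
- **(M3)** The numbers $\gamma_s=h_s(b_s)-g_s(c_s)$ satisfy $\gamma_t-\gamma_s\ge2\varepsilon(q_t-q_s)$ whenever $q_t>q_s$.

If $\alpha_s=0$, then $h_s$ and $g_s$ are strictly increasing, so $b_s=c_s=\bar x$. In the second case of the proposition, therefore, every $\alpha_s$ is positive.

*Step 1: A common convex cost.* Let $\delta_s=\gamma_s-2\varepsilon q_s$. For $z\in[0,1]$, define
$$\sigma(z)=\max\big(\{\delta_t:q_t\le z\}\cup\{\min_t\delta_t\}\big),\qquad C(z)=\int_0^z\sigma(z')\,dz'+\varepsilon z^2.$$
We have $\sigma(z)\ge\delta_s$ for $z\ge q_s$, and (M3) gives $\sigma(z)\le\delta_s$ for $z<q_s$. Hence
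$$C(z)\ge C(q_s)+\gamma_s(z-q_s)+\varepsilon(z-q_s)^2.\tag{3}$$
Define the profit from type $s$ by $\pi_s=R(y_s)-C(q_s)$. For a contract $\tilde y=(q,b,c)$, put
$$L_s(\tilde y)=R(\tilde y)+\alpha_sV(\tilde y,\theta_s)-\sum_{r>s}\beta_{rs}V(\tilde y,\theta_r)=qh_s(b)+(1-q)g_s(c).$$
By (M2), $L_s(y_t)\le L_s(y_s)+\gamma_s(q_t-q_s)$. By (M1),
$$L_s(y_s)-L_s(y_t)=R(y_s)-R(y_t)+\alpha_s\Delta_{st}-\sum_{r>s}\beta_{rs}\Delta_{rt}.$$
Combining these with (3), we obtain for all $s$ and $t$
$$\pi_s-\pi_t+\alpha_s\Delta_{st}\ \ge\ \sum_{r>s}\beta_{rs}\Delta_{rt}+\varepsilon(q_t-q_s)^2.\tag{4}$$

We now argue by induction on $m$. Assume that $\pi_1\le\dots\le\pi_m$, which is trivial for $m=1$.

*Step 2: No type gains by reporting $m$.* Suppose otherwise, and let $s$ be the largest index with $\Delta_{sm}<0$. Then $s<m$. In (4) with $t=m$, both $\pi_s-\pi_m$ and $\alpha_s\Delta_{sm}$ are nonpositive, while every term on the right is nonnegative. Thus
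$$\alpha_s=0,\qquad\pi_s=\pi_m,\qquad\varepsilon(q_m-q_s)^2=0.$$
Since $\alpha_s=0$, we are in the case $\varepsilon>0$. It follows that $q_m=q_s$ and $R(y_m)=R(y_s)=\bar x$. The two contracts have the same winning probability, and both charge $\bar x$ with certainty. Hence $\Delta_{sm}=0$, a contradiction.

*Step 3: If $m<K$, then $\alpha_{m+1}\Delta_{m+1,m}=0$.* Suppose that both factors are positive. By (M1), $\Delta_{m+1,t}=0$ for some $t<m$. Let $D(\theta)=V(y_m,\theta)-V(y_t,\theta)$. Step 2 and the downward constraints give
$$D(\theta_t)=-\Delta_{tm}\le0,\qquad D(\theta_m)=\Delta_{mt}\ge0,\qquad D(\theta_{m+1})=-\Delta_{m+1,m}<0.$$
So there are $\xi\in(\theta_t,\theta_m)$ and $\xi'\in(\theta_m,\theta_{m+1})$ with $D'(\xi)\ge0>D'(\xi')$. Write
$$D'(\theta)=u_\theta(\theta,b_t)\big[q_m\rho(\theta)-q_t\big],\qquad\rho(\theta)=\frac{u_\theta(\theta,b_m)}{u_\theta(\theta,b_t)}.$$
Then $q_m\rho(\xi)\ge q_t>q_m\rho(\xi')$, so $\rho(\xi)>\rho(\xi')$. By (U3), this is impossible if $b_m\le b_t$. Therefore $\rho$ is nonincreasing and at least $1$, and
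$$b_m>b_t,\qquad q_m<q_t.\tag{5}$$
Moreover, $D'<0$ to the right of $\xi'$. For every $r>m$ we thus have $D(\theta_r)<0$ and
$$\Delta_{rm}=\Delta_{rt}-D(\theta_r)>0.$$
By (M1), $\beta_{rm}=0$ for all $r>m$. In particular, $\kappa_m=\alpha_m\ge0$.

We claim that $\kappa_t\le\kappa_m$. Suppose that $\kappa_t>\kappa_m$. Adding the inequalities $g_t(c_t)\ge g_t(c_m)$ and $g_m(c_m)\ge g_m(c_t)$ gives $w(c_t)\ge w(c_m)$. The sum in (2) is nondecreasing in $x$ by (U3), so Lemma 2(i) in Appendix B gives $u(\theta_t,b_t)\ge w(c_m)$. Hence $u(\theta_m,b_t)>w(c_m)$. Using (5), we find
$$\begin{aligned}V(y_t,\theta_m)&\ge q_tu(\theta_m,b_t)+(1-q_t)w(c_m)\\&>q_mu(\theta_m,b_t)+(1-q_m)w(c_m)\ \ge\ V(y_m,\theta_m).\end{aligned}$$
This contradicts $\Delta_{mt}\ge0$ and proves the claim.

Now define
$$\Gamma(\theta,\kappa)=\max_{x\in X}\,[x+\kappa u(\theta,x)]-\max_{x\in X}\,[x+\kappa w(x)].\tag{6}$$
By Lemma 2(ii), $\Gamma$ is nondecreasing in $\kappa$. The sum in (2) is nonnegative for $s=t$ and vanishes for $s=m$. Therefore
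$$\gamma_t\le\Gamma(\theta_t,\kappa_t)\le\Gamma(\theta_t,\kappa_m)\le\Gamma(\theta_m,\kappa_m)=\gamma_m.$$
The last inequality uses $\kappa_m\ge0$. It is strict when $\varepsilon=0$, because then $\kappa_m=\alpha_m>0$. On the other hand, (5) and (M3) give $\gamma_t\ge\gamma_m$, strictly when $\varepsilon>0$. Both cases are contradictory.

*Step 4: Completion.* If $m<K$, apply (4) with $(s,t)=(m+1,m)$. Step 3 and the downward constraints give $\pi_{m+1}\ge\pi_m$, which completes the induction. Step 2 therefore holds for every $m$, so $y$ is IC. When all $\alpha_s$ are positive, the remaining assertions follow from Step 3 and (M1). *Q.E.D.*

The proposition applies to every vector $q^0$, and resampling one bidder's report does not affect the other bidders. These two facts allow us to return to the auction.

**Theorem 1.** *Suppose that types are independent and that every bidder satisfies (U1)–(U4).*

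*(a) For every bounded, UIC and IR mechanism, there is a bounded, IC and IR mechanism with the same ex ante distribution of allocations and at least the same expected payment from each bidder.*

*(b) The values of [S1] and [S2] are equal if $\mathcal A$ is downward closed, or if all type spaces are finite, or if both problems are restricted to bounded mechanisms.*

*(c) Let all type spaces be finite. Consider any solution of [S1] in which no type of any bidder $i$ pays $\max X_i$ with probability one, a condition that is vacuous when $X_i$ has no maximum. This solution is IC, its adjacent downward constraints bind, and each bidder's lowest type has zero payoff.*

*Proof.* (a) Let $y_i^0=(q_i^0,b_i^0,c_i^0)$ be the reduced menus. Lemma 3 in Appendix C applies Proposition 2 to finite samples of types and passes to a limit. For each bidder, it yields a random triple $(\theta_i,y_i,\hat\theta_i)$, with $y_i=(q_i,b_i,c_i)$ in a compact set of contracts, such that
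$$\theta_i\sim F_i,\quad\hat\theta_i\sim F_i,\quad E[q_i^0(\hat\theta_i)\mid\theta_i,y_i]=q_i,\quad E[R(y_i)]\ge\int R(y_i^0)\,dF_i.\tag{7}$$
Moreover, the support $Z_i$ of $(\theta_i,y_i)$ projects onto $\Theta_i$, and
$$V_i(y,\theta)\ge\max\{0,V_i(y',\theta)\}\qquad\text{for all }(\theta,y),(\theta',y')\in Z_i.\tag{8}$$

Fix regular conditional distributions of $y_i$ given $\theta_i$, and of $\hat\theta_i$ given $(\theta_i,y_i)$. For every $\theta_i$ outside a Borel $F_i$-null set $N_i$, the following holds with conditional probability one: $(\theta_i,y_i)\in Z_i$, and the conditional mean of $q_i^0(\hat\theta_i)$ equals $q_i$.

Suppose first that no bidder $i$ reports a type in $N_i$. The new mechanism draws $(y_i,\hat\theta_i)$ given each report, independently across bidders. It draws the allocation from the original mechanism at the profile $\hat\theta$. It charges bidder $i$ the amount $b_i$ if he wins and $c_i$ if he loses. When the others are truthful, $\hat\theta_{-i}$ has distribution $\prod_{j\ne i}F_j$ and is independent of bidder $i$'s draws. Conditional on $y_i$, he therefore wins with probability $q_i$.

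Otherwise, let $i$ be the first bidder whose report $\theta_i$ lies in $N_i$. Take the lexicographically smallest contract $(q,b,c)$ in the compact section of $Z_i$ at $\theta_i$. Choose a fixed feasible allocation with $a_i=1$ with probability $q$, and one with $a_i=0$ with probability $1-q$. Charge bidder $i$ accordingly and the others nothing. The allocations needed here exist, because if $a_i$ is constant on $\mathcal A$, then (7) forces $q$ to equal that constant on $Z_i$.

Truthful opponents avoid their null sets almost surely. Thus every report $\theta_i$ gives bidder $i$ a lottery over contracts $y$ with $(\theta_i,y)\in Z_i$. By (8), the mechanism is IC and IR. By (7) and Proposition 1, it has the required distribution of allocations and expected payments.

(b) For bounded mechanisms, this follows from (a). With finite type spaces, replacing the payments by those of the reduced menus makes a UIC and IR mechanism bounded without lowering its revenue, so (a) applies again. If $\mathcal A$ is downward closed, Lemma 4 in Appendix D shows that bounded mechanisms approach the value of [S1].

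(c) Charging the payments of the reduced menus preserves UIC and IR. By optimality, the payment inequalities in Proposition 1 must therefore hold with equality for every type.

Fix a bidder $i$ with reduced menu $y^0$. By hypothesis, we can choose $X=[\underline x,\bar x]\subseteq X_i$ that contains the payments of $y^0$, has $0$ in its interior, and satisfies $R(y_r^0)<\bar x$ for all $r$. Any menu feasible for $[B_0]$ can be implemented by resampling this bidder's report with the associated matrix $T$ and charging him the payments of that menu. The other bidders' lotteries do not change. Hence $y^0$ solves $[B_0]$, and Proposition 2 applies to it.

Finally, the payments of $y^0$ equal the conditional means of the original payments. By concavity, $U_i(\theta_s;\theta_r)\le V_i(y_s^0,\theta_r)$ for all $r$ and $s$. By Proposition 1, equality holds when $s\le r$. The conclusions of Proposition 2 thus carry over to the original mechanism. *Q.E.D.*

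## 4 Discussion

We close by examining the two main hypotheses.

**Risk aversion alone is not enough.** Consider one bidder with $\mathcal A=\{0,1\}$, unrestricted payments, and preferences of the form (1) with the concave function
$$v(z)=\min\{20z+84,\ 6z,\ 2z+24,\ z+39\}.$$
His type is $20$, $29$ or $37$, with probabilities $0.8$, $0.1$ and $0.1$.

Let every type win. Charge type $20$ either $14$ or $26$ with equal probability, charge type $29$ the price $23$, and charge type $37$ the price $22$. The truthful payoffs are $0$, $36$ and $54$. Reporting $20$ gives the two higher types $36$ and $54$, and reporting $29$ gives the highest type $52$. The mechanism is therefore UIC and IR, and its revenue is $20.5$.

Now take any IC and IR mechanism. To $50$ times its revenue, add $8$ times the payoff of type $20$, $6$ times the loss of type $37$ from reporting $20$, and the loss of type $29$ from reporting $37$. The total is $E_1J_1+E_2J_2+E_3J_3$, where $E_r$ is the expectation under the $r$th type's lottery and
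$$\begin{aligned}J_1(a,x)&=40x+8v(20a-x)-6v(37a-x),\\J_2(a,x)&=5x+v(29a-x),\\J_3(a,x)&=5x+6v(37a-x)-v(29a-x).\end{aligned}$$
For $a=0$, these are at most $168$, $6$ and $195$. For $a=1$:

- $J_1$ is increasing up to $14$, convex on $[14,26]$, and nonincreasing afterwards. Its maximum is $476$, attained at $14$ and $26$.
- $J_2$ is concave, with maximum $151$ at $23$.
- $J_3$ has breakpoints $14,22,23,31,35,43$ and successive slopes $0,1,-5,-1,-25,-11,-95$. Its maximum is $396$, attained at $22$.

The revenue is thus at most $(476+151+396)/50=20.46<20.5$.

The kinks are inessential. Convolving $v$ with a smooth symmetric density on a small interval $[-\delta,\delta]$ changes it uniformly by $O(\delta)$. It preserves concavity, $v(0)=0$, and slopes in $[1,20]$. The upper bound moves by $O(\delta)$, and lowering the three types' payments in turn by $O(\delta)$ restores UIC and IR. The gap therefore persists for a smooth concave $v$.

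**Independence cannot be dropped.** Consider one object and two risk-neutral bidders with unrestricted payments. Bidder 1 has value $1$, $2$ or $4$, each with probability $1/3$. Bidder 2 has value $1/2$ with conditional probability $\mu(1)=1/4$, $\mu(2)=1/2$ or $\mu(4)=3/4$, and value $0$ otherwise. Interim payoffs are now computed conditional on the true type.

Always give the object to bidder 1, and use a side bet in the manner of Crémer and McLean (1988). When the reports are $(\theta_1,\theta_2)$, bidder 1 pays
$$\theta_1+8\big(\mathbf 1\{\theta_2=1/2\}-\mu(\theta_1)\big),$$
and bidder 2 pays nothing. Truthful payoffs are zero, and bidder 1's three downward deviations yield $-1$, $-1$ and $0$. The mechanism is UIC and IR, and it extracts the full surplus $7/3$.

An IC and IR mechanism with this revenue would always serve bidder 1 and leave all his types zero payoff. But the belief of type $2$ is the average of the beliefs of types $1$ and $4$. Their payoffs from reporting $2$ would then sum to $1+4-2\cdot2>0$, a contradiction. Since [S2] is here a finite linear program whose value is attained, that value is below $7/3$.

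Part (c) of the theorem is confined to finite type spaces. For general distributions we compare optimal values, and we do not assert that they are attained. We leave open whether every solution of [S1] is then IC outside a null set of types.

## Appendix A

**Lemma 1** (Multipliers). *Let $y$ solve $[B_\varepsilon]$. After suitably resetting $b_s$ when $q_s=0$ and $c_s$ when $q_s=1$, there are nonnegative multipliers satisfying (M1)–(M3).*

*Proof.* Let $\mathcal M$ be the set of all menus with winning probabilities in $Q$ and payments in $X$. Let $f$ denote the objective. Let $\Phi$ be the vector of constraint functions $V(y_1,\theta_1)$ and $\Delta_{rs}$, $s<r$. We first show that
$$\mathcal C=\{(z_0,z):z_0\le f(y'),\ z\le\Phi(y')\text{ for some }y'\in\mathcal M\}$$
is convex. Given two menus, mix their contracts type by type with a fixed weight and take equivalent contracts. The resulting menu lies in $\mathcal M$. By Proposition 1 and the concavity of $-\varepsilon q^2$, its values of $f$ and $\Phi$ are at least the corresponding weighted averages.

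By optimality, $\mathcal C$ is disjoint from the open convex set on which $z_0>f(y)$ and all coordinates of $z$ are positive. Separation gives a nonzero vector $(\lambda_*,\lambda)\ge0$ with
$$\lambda_*f(y')+\lambda\cdot\Phi(y')\le\lambda_*f(y)\qquad\text{for all }y'\in\mathcal M.$$
Consider the menu with constant winning probabilities and payments $b_r=c_r=x_r$, where $0>x_1>\dots>x_K\ge\underline x$. It makes every coordinate of $\Phi$ positive. Hence $\lambda_*>0$, and we normalize it to $1$. Then $\lambda\cdot\Phi(y)=0$, and $y$ maximizes $f+\lambda\cdot\Phi$ over $\mathcal M$.

Write $\lambda_0$ for the multiplier of the participation constraint and $\lambda_{rs}$ for that of $\Delta_{rs}\ge0$. Set
$$\alpha_1=\frac{\lambda_0}{p_1},\qquad\alpha_s=\frac1{p_s}\sum_{t<s}\lambda_{st}\quad(s>1),\qquad\beta_{rs}=\frac{\lambda_{rs}}{p_s}.$$
The equality $\lambda\cdot\Phi(y)=0$ gives (M1). Collecting terms, we have
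$$f+\lambda\cdot\Phi=\sum_sp_s\big[q_sh_s(b_s)+(1-q_s)g_s(c_s)-\varepsilon q_s^2\big].$$
Thus $b_s$ maximizes $h_s$ if $q_s>0$, and $c_s$ maximizes $g_s$ if $q_s<1$. We reset the remaining payments to maximizers, which changes no payoff or revenue. This gives (M2).

It also follows that $q$ maximizes $\sum_sp_s(\gamma_sq_s-\varepsilon q_s^2)$ over $Q$. Let $q=Tq^0$ and suppose that $q_t>q_s$. For small $\eta>0$, replace rows $T_s$ and $T_t$ by
$$T_s+\frac{\eta}{p_s}(T_t-T_s)\qquad\text{and}\qquad T_t+\frac{\eta}{p_t}(T_s-T_t).$$
The new matrix is stochastic and preserves $p$. The derivative of the objective at $\eta=0$ is
$$(q_t-q_s)\big[(\gamma_s-2\varepsilon q_s)-(\gamma_t-2\varepsilon q_t)\big].$$
It must be nonpositive, which is (M3). *Q.E.D.*

## Appendix B

**Lemma 2** (The shadow value of winning).

*(i) Let $\kappa>\kappa'$, and let $e$ be continuously differentiable and nondecreasing. Suppose that $b$ maximizes $x+\kappa u(\theta,x)-e(x)$ on $X$ and that $c$ maximizes $x+\kappa'w(x)$ on $X$. Then $u(\theta,b)\ge w(c)$.*

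*(ii) The function $\Gamma(\theta,\kappa)$ in (6) is nondecreasing in $\kappa\in\mathbb R$.*

*Proof.* (i) Suppose that $u(\theta,b)<w(c)$. By (U1), $w(b)<w(c)$, so $b>c$. It is therefore feasible to lower $b$ and to raise $c$. The first-order conditions give
$$1-\kappa|u_x(\theta,b)|\ge e'(b)\ge0,\qquad1-\kappa'|w'(c)|\le0.$$
Hence $\kappa>\kappa'>0$ and $|u_x(\theta,b)|\le1/\kappa<1/\kappa'\le|w'(c)|$. This contradicts (U4).

(ii) Denote the two maxima in (6) by $H_1(\kappa)$ and $H_0(\kappa)$. Both are convex and Lipschitz. Where they are differentiable, their derivatives are $u(\theta,b)$ and $w(c)$, evaluated at the respective maximizers. Part (i) with $e=0$ gives $H_1'(\kappa)\ge H_0'(\kappa')$ whenever $\kappa>\kappa'$ and both derivatives exist. Letting $\kappa'\uparrow\kappa$, we get $H_1'\ge H_0'$ almost everywhere. Integration proves the claim. *Q.E.D.*

## Appendix C

We omit the bidder index and write $Y=[0,1]\times X^2$, with $X$ compact as in Section 3.

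**Lemma 3** (Arbitrary distributions). *Let $y^0:\Theta\to Y$ be a Borel, UIC and IR menu. There is a random triple $(\theta,y,\hat\theta)$ in $\Theta\times Y\times\Theta$ satisfying (7), such that the support $Z$ of $(\theta,y)$ projects onto $\Theta$ and satisfies (8).*

*Proof.* The empirical distributions of an i.i.d. sequence in a separable metric space converge weakly to the common law almost surely (Varadarajan, 1958). We can therefore fix types $\theta^1,\theta^2,\dots$ such that the empirical distribution of $(\theta^j,y^0(\theta^j))_{j\le N}$ converges weakly to the law of $(\theta,y^0(\theta))$ under $F$.

For each $N$, let $\theta_1<\dots<\theta_K$ be the distinct values among the first $N$ types, and let $p_r$ be their frequencies. Consider $[B_{1/N}]$ with $q_r^0=q^0(\theta_r)$. Let $y^N$ be a solution, with associated matrix $T^N$. It is IR, and it is IC by Proposition 2. Since the restriction of $y^0$ is feasible,
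$$\sum_rp_rR(y_r^N)\ge\sum_rp_rR(y^0(\theta_r))-\frac1N.\tag{9}$$

Let $\nu_N$ put mass $p_rT^N_{rs}$ on the point $(\theta_r,y_r^N,\theta_s,q^0(\theta_s))$. Both type marginals equal the empirical distribution of types, and the other coordinates lie in compact sets. The sequence is thus tight. Pass to a weakly convergent subsequence, and let $(\theta,y,\hat\theta,\hat q)$ have the limit law.

Then $\theta\sim F$, and $(\hat\theta,\hat q)$ has the same law as $(\theta,q^0(\theta))$. In particular, $\hat\theta\sim F$ and $\hat q=q^0(\hat\theta)$ almost surely. For every bounded continuous function $\varphi$, the identity $q^N=T^Nq^0$ gives
$$\int(\hat q-q)\,\varphi(\theta,y)\,d\nu_N=0.$$
This passes to the limit, so $E[\hat q\mid\theta,y]=q$. Since $R$ is bounded and continuous on $Y$, (9) also passes to the limit. This proves (7).

Every open neighborhood of a point of $Z$ has positive mass under the $(\theta,y)$-marginal of $\nu_N$ for all large $N$ in the subsequence. Any two points of $Z$ are therefore limits of type–contract pairs from the same menus $y^N$. These menus are IC and IR, so continuity of $V$ gives (8). Finally, the projection of $Z$ is closed because $Y$ is compact. It has $F$-measure one, so it equals $\Theta$. *Q.E.D.*

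## Appendix D

**Lemma 4** (Truncation). *If $\mathcal A$ is downward closed, restricting [S1] to bounded mechanisms does not change its value.*

*Proof.* Take a UIC and IR mechanism with reduced menus $y_i^0$. For a positive integer $k$, choose compact intervals $X_i^k\subseteq X_i$ containing $0$ such that both payments of $y_i^0(\theta)$ lie in $X_i^k$ with $F_i$-probability at least $1-k^{-2}$. Let $G_i$ be the set of types for which both payments lie in $X_i^k$ and $P_i(\theta)\ge-k$. Put $\eta=\sum_iF_i(\Theta_i\setminus G_i)$. Since each $P_i$ is integrable, $k\eta\to0$ as $k\to\infty$. We take $k$ large enough that $n\eta<1$.

We first construct bounded menus. Let $W_i$ be the closure of $\{(\theta,y_i^0(\theta)):\theta\in G_i\}$, and define
$$\mathcal Y_i(\theta)=\{(0,0,0)\}\cup\{y:(\theta',y)\in W_i\text{ for some }\theta'\le\theta\}.$$
These sets are compact, increase with $\theta$, and form a correspondence with closed graph and values in a fixed compact set. For $\theta\in G_i$, set $y_i(\theta)=y_i^0(\theta)$. For $\theta\notin G_i$, let $y_i(\theta)$ maximize $V_i(\cdot,\theta)$ over $\mathcal Y_i(\theta)$. The measurable maximum theorem provides a Borel choice.

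The menu $y_i$ is IR, and $y_i(\theta)\in\mathcal Y_i(\theta)$ for every type. Types outside $G_i$ satisfy their downward constraints by construction. If $\theta\in G_i$ and $\theta'<\theta$, every contract in $\mathcal Y_i(\theta')$ is either $(0,0,0)$ or a limit of contracts $y_i^0(\theta'')$ with $\theta''<\theta$. Type $\theta$ prefers none of these to his own. So $y_i$ is UIC. All its contracts have revenue at least $-k$, and hence
$$\sum_i\int R(y_i)\,dF_i\ge\sum_i\int_{G_i}P_i\,dF_i-k\eta.\tag{10}$$
The right side converges to the original revenue.

We next implement these menus after a small scaling. With probability $n\eta$, nominate one bidder uniformly at random. With the remaining probability, proceed as follows:

- If every bidder $i$ reports in $G_i$, nominate the winners of the original mechanism.
- If exactly one bidder does not, nominate him alone.
- Otherwise, nominate nobody.

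Write $y_i(\theta)=(q,b,c)$. Against truthful opponents, the report $\theta$ is nominated with probability at least
$$\eta+(1-n\eta)(q-\eta)\ge(1-n\eta)q.$$
Discard nominees at random so that the winning probability is exactly $(1-n\eta)q$. The allocation is feasible by downward closure. In particular, a bidder with $q>0$ wins in some feasible allocation, so he may win alone.

Charge a winner $b$. Charge a loser $c$ with probability $(1-n\eta)(1-q)/[1-(1-n\eta)q]$, and nothing otherwise. If the denominator vanishes, charge a loser nothing. The bidder then faces the contract $y_i(\theta)$ with probability $1-n\eta$ and the contract $(0,0,0)$ with probability $n\eta$.

The resulting mechanism is bounded, UIC and IR. Its revenue is $1-n\eta$ times the left side of (10). Letting $k\to\infty$ proves the lemma. *Q.E.D.*
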